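\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\Envy}{\textsc{Envy}}
\newcommand{\DPE}{\Delta_{\mathit{PE}}}
\newcommand{\Dprop}{\Delta_{\mathit{prop}}}
\newcommand{\DNSW}{\Delta_{\mathit{NSW}}}
\newcommand{\DEF}{\Delta^{(2)}_{\mathit{EF}}}
\newcommand{\Alg}{\textsc{Balanced-Income}\xspace}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{informaltheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Sequential Fair Allocation with Homothetic Preferences:\\ The Tradeoff between Envy and Pareto Efficiency}
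\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the division of $K$ divisible resources among individuals who arrive over $T$ independent rounds, at most $\nu$ per round. For finitely many types with linear utilities, Sinclair, Jain, Banerjee and Yu showed that envy $L$ can be traded for waste of order $1/L$, and they asked about homothetic preferences. Waste, however, does not measure Pareto efficiency once there are several resources.

We determine the worst-case tradeoff between envy and Pareto efficiency itself, for arbitrary known, time-varying distributions over concave homothetic utilities. For any $L\in(0,1]$, with probability $1-\delta$, our algorithm has multiplicative envy at most $L$, and no Pareto improvement yields more than $O(\nu K\log(4K/\delta)/L)$ additional rations in total. The bound does not depend on the horizon, the budgets or the number of types, and it needs no smoothness or non-degeneracy assumption. For small $L$ and $\delta$ and for $T\ge 2K\log(K/\delta)$, the better of this algorithm and a static one is optimal up to an absolute constant.

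If the distributions are unknown, one historical sample of each round suffices, at the cost of a factor $O(K\log(2\nu T/L))$. Homotheticity cannot be dropped: with concave quasilinear utilities, even envy by a factor of two forces a loss of order $\sqrt T$ with constant probability. The main tool is an online rule that rescales each random demand vector by a factor close to one and keeps the law of a randomly offset cumulative error exactly fixed.
\end{abstract}

\section{Introduction}

A mobile food pantry leaves its depot with a fixed stock and visits $T$ sites. At each site the operator learns who has come and what they want, and must serve them before seeing the next site. If all arrivals were known in advance, a competitive equilibrium from equal incomes would be both envy-free and Pareto-efficient~\citep{varian,eisenberg}. Online, the two properties conflict. Sinclair, Jain, Banerjee and Yu~\citep{sjby} quantified the conflict for finitely many types with linear utilities. Up to logarithms and problem-dependent constants, holding envy to $L$ costs $\min\{\sqrt T,1/L\}$ units of leftover stock, and their algorithm \textsc{Guarded-Hope} attains this. They left open what happens for more general utilities, and for homothetic ones in particular.

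To see the difficulty, suppose that every household cooks from its own recipe and needs the ingredients in fixed proportions. \textsc{Guarded-Hope} steers each resource separately between two guardrails. Here, extra rice is worthless to a household that does not also get extra beans. With a few recipes one could set aside a stock of kits for each recipe, but this needs a safety stock for every type, and it is of no use when no two households are alike. One could instead steer demand by changing prices. But people who buy at different prices can generally gain by trading with each other, so price changes are themselves a source of inefficiency.

The measure of efficiency also has to change. With complements, a Pareto-efficient allocation may leave much of a resource unused. Conversely, an allocation may use everything and be far from efficient. Suppose half of the population has linear weights $(2,1)$, the other half has weights $(1,2)$, and everyone receives $(1,1)$. There is no envy and no waste, yet a swap raises every utility by a third. We therefore ask for the online tradeoff between the two properties in Varian's definition of fairness: \emph{how close to Pareto-efficient can an allocation be if nobody envies anybody by more than a factor $1+L$?}

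\subsection{Overview of our Contributions}

We measure inefficiency in rations. The \emph{Pareto loss} $\DPE$ is the largest total $\sum_i\gamma_i$, with all $\gamma_i\ge0$, such that some reallocation of the whole budget is as good for each individual $i$ as $1+\gamma_i$ times her bundle. It accounts for both leftover and misallocated resources. The \emph{hindsight envy} $\Envy$ is the least $L$ such that everyone weakly prefers $1+L$ times her own bundle to anyone else's.

\begin{informaltheorem}[See Theorems~\ref{thm:lower}, \ref{thm:nonhom}, \ref{thm:upper} and~\ref{thm:sample} for full versions]
Suppose that rounds are independent, each has at most $\nu$ arrivals, and utilities are concave and homothetic. Let $L\in(0,1]$, $\delta\le1/8$ and $\ell=\log(K/\delta)$, and let $\lesssim$ hide absolute constants only.
\begin{enumerate}
\item \emph{(Upper Bound via \Alg)}: For any known arrival distributions, with probability $1-\delta$,
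\[
\Envy\le L\qquad\text{and}\qquad \DPE\lesssim \nu K\ell/L .
\]
For $T\ge2K\ell$, a static policy has $\Envy=0$ and $\DPE\lesssim\nu\sqrt{KT\ell}$ with the same probability.
\item \emph{(Envy--Pareto Uncertainty Principle)}: If $L\le1/24$, $\ell\ge16$ and $T\ge2K\ell$, then no algorithm improves on the smaller of these two bounds by more than a constant factor, even for linear utilities.
\item \emph{(One Sample Suffices)}: Given only one independent sample of each round, \Alg achieves, with probability $1-\delta$,
\[
\Envy\le L\qquad\text{and}\qquad\DPE\lesssim\frac{\nu K}{L}\Big(K\log\frac{2\nu T}{L}+\log\frac1\delta\Big).
\]
\item \emph{(Failure without Homotheticity)}: On an instance with two resources and three concave quasilinear types, every algorithm has $\Envy>1$ or $\DPE\gtrsim\sqrt T$ with constant probability.
\end{enumerate}
\end{informaltheorem}

The upper bound covers linear, Leontief, Cobb--Douglas and CES utilities in any mixture. There may be a continuum of types, types may be arbitrarily rare, and the population may change completely from round to round. By (2), none of this makes the worst case harder than $K$ unrelated single-resource problems. To our knowledge, a bound free of the number of types and of $T$, and the tight dependence on $K$, are new even for linear utilities.

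Our algorithm never changes prices. It changes only incomes, each by a factor of at most $e^{\pm L/4}$. Fixed prices rule out gains from trade, and nearly equal incomes bound envy. What remains is to sell nearly all of every resource without running out of any. This means controlling a $K$-dimensional random walk with one scalar per round. Homotheticity makes it possible, because a change of income moves a household's purchase along the purchase itself. The directions in which demand fluctuates are then also the directions in which it can be corrected.

We turn this observation into an identity (Theorem~\ref{thm:balance}). Let $x_1,x_2,\dots$ be any independent vectors with $\|x_t\|_1\le\nu$. By solving one scalar equation per round, we choose weights $m_t\in[e^{-L/4},e^{L/4}]$ so that, for a random initial offset $Z_0$,
\[
Z_0+\sum_{t'\le t}\big(m_{t'}x_{t'}-\EE x_{t'}\big)
\]
has \emph{exactly} independent logistic coordinates of scale $12\nu/L$ at every time $t$. This holds however the coordinates of each $x_t$ are correlated. A version of it holds with each mean replaced by a single sample.

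A variant of the algorithm also bounds the distance to the fair allocation in hindsight. This guarantee is in mean square over individuals, whereas the counterfactual envy of~\citep{sjby} is a maximum. The maximum cannot be controlled in our generality (Section~\ref{sec:metrics}).

\subsection{Other Motivating Examples}

\noindent\textbf{Shared Computing.} A job needs processors, memory and bandwidth in proportions of its own, which is commonly modeled by Leontief utilities~\citep{ghodsi}. The set of job profiles is effectively continuous.

\smallskip
\noindent\textbf{Relief Supplies.} Drugs, syringes and protective equipment are complements, and the required mix differs between clinics. Often the only forecast is the record of the previous distribution.

\section{Related Work}

\noindent\textbf{Envy and Waste}: The model, the $1/L$ law and the use of guardrails are due to Sinclair et al.~\citep{sjby}. Our Theorem~\ref{thm:lower} builds on their argument about the last $L^{-2}$ rounds. Later work treats perishable goods~\citep{perish} and replenishment with limited storage~\citep{replenish}, and measures inefficiency by unallocated stock, overflow or stockouts. Max-min objectives for sequential rationing are studied in~\citep{lien,manshadi}.

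\smallskip
\noindent\textbf{Online Markets}: Slightly unequal incomes were used by Budish~\citep{budish} for indivisible goods. Nguyen, Teytelboym and Vardi~\citep{ntv} give an online mechanism of the same general form as ours, with fixed prices learned from a sample and incomes close to one. They have finitely many types in random order. Their incomes are drawn independently of the remaining stock, and the market clears up to sampling error. We use incomes as feedback to get below that error. Jalota and Ye~\citep{jy} study i.i.d.\ buyers with linear utilities, and measure Nash welfare regret and capacity violation. Among other results, they obtain logarithmic regret for known discrete distributions by adapting prices.

\smallskip
\noindent\textbf{Online Discrepancy}: The idea of starting a controlled walk at a random point and preserving its law comes from discrepancy theory. Liu, Sah and Sawhney~\citep{lss}, following~\citep{als}, preserve a Gaussian. Smirnov and Vershynin~\citep{sv1,sv2} preserve compactly supported laws by discarding steps, including in a two-sample setting; see also~\citep{at}. Dwivedi et al.~\citep{dwivedi} reduce discrepancy by rejecting each point with small probability. In our problem a discarded step is a person who receives nothing. We need every realized weight to be near one, and we obtain this from a monotone transport along lines.

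\smallskip
\noindent\textbf{Online Packing}: Single-sample guarantees for non-stationary allocation with additive objectives appear in~\citep{balseiro,ghuge}. Our non-homothetic example embeds a version of the standard $\sqrt T$ obstruction for the multisecretary problem; see~\citep{ag}.

\section{Preliminaries}

For vectors $\sigma$ and $p$, we write $\sigma/p$ for the coordinatewise quotient. The all-ones vector is $\one$, and $\Sigma=\{\sigma\in\RR_+^K:\|\sigma\|_1=1\}$. We write $\partial_xg=\langle x,\nabla g\rangle$. Logarithms are natural.

\subsection{Model and Assumptions}

A principal holds positive budgets of $K$ divisible resources. Unless stated otherwise, units are chosen so that the budget vector is $\one$. In round $t\in[T]$ a random, possibly empty, group $A_t$ of new individuals arrives, and the utility $u_i:\RR_+^K\to\RR_+$ of each $i\in A_t$ is revealed. Let $N=\sum_t|A_t|$. An \emph{online algorithm} irrevocably chooses bundles $X_i\in\RR_+^K$ for $i\in A_t$, using $A_1,\dots,A_t$ and independent randomness. The allocation must be feasible, $\sum_iX_i\le\one$, on every sample path.

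\smallskip
\noindent\textbf{Assumptions}: The groups $A_1,\dots,A_T$ are independent, and $|A_t|\le\nu$ for an integer $\nu\ge1$. Their distributions are otherwise arbitrary, and utilities within a group may be correlated. Except in Theorem~\ref{thm:nonhom}, all utilities are \emph{homothetic}. By this we mean continuous, nondecreasing, concave, not identically zero, and such that $u(cX)=cu(X)$ for $c\ge0$. Utilities carry the Borel structure of uniform convergence on $[0,1]^K$.

\smallskip
\noindent\textbf{Information}: With \emph{known distributions}, the principal knows the law of each $A_t$. With a \emph{single sample}, she knows only $\nu$ and one independent copy $(A_1',\dots,A_T')$ of the arrival sequence.

\smallskip
\noindent\textbf{Additional Notation}: For prices $p\in\RR_{>0}^K$, let $v_u(p)=\max\{u(X):p\cdot X\le1\}>0$. By homogeneity,
\begin{equation}\label{eq:value}
u(X)\le(p\cdot X)\,v_u(p)\qquad\text{for all }X\in\RR_+^K .
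\end{equation}
The bundles of cost one are those of the form $\sigma/p$, where $\sigma\in\Sigma$ is the vector of spending shares.

\subsection{Fairness and Efficiency in Offline Allocations}

Let $X^{opt}$ be a solution of the Eisenberg--Gale program for the realized arrivals, which maximizes $\sum_i\log u_i(X_i)$ over feasible allocations. For homothetic utilities it is a competitive equilibrium from equal incomes. It is therefore envy-free, Pareto-efficient and proportional~\citep{eisenberg,varian}, and it serves as the fair allocation in hindsight.

\subsection{Approximate Fairness and Efficiency in Online Allocations}\label{sec:metrics}

\begin{definition}[Hindsight Envy, Proportionality and Pareto Loss]
For a feasible allocation $X$, let
\begin{align*}
\Envy&=\inf\{\epsilon\ge0: u_i((1+\epsilon)X_i)\ge u_i(X_j)\text{ for all }i,j\},\\
\Dprop&=\inf\{\epsilon\ge0: u_i((1+\epsilon)X_i)\ge u_i(\one/N)\text{ for all }i\},\\
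\DPE&=\sup\Big\{\sum_i\gamma_i:\ \gamma\ge0,\text{ and some feasible $Y$ has }u_i(Y_i)\ge u_i((1+\gamma_i)X_i)\text{ for all }i\Big\}.
\end{align*}
All three are zero if $N=0$.
\end{definition}

These quantities depend only on ordinal preferences, and not on units. The Pareto loss is in the spirit of Debreu's coefficient of resource utilization~\citep{debreu}. When utilities are homothetic and positive, it vanishes exactly at Pareto-efficient allocations. For one resource it equals the leftover stock divided by the smallest ration. Thus, for one resource and rations of order one, $\Envy$ and $\DPE$ agree up to constants with the additive envy and the waste of~\citep{sjby}.

The largest deviation from $X^{opt}$ cannot be made small under our assumptions. Suppose a resource is the only one wanted by one early individual and, with probability $1/2$, by one late individual, and nobody else wants it. The early individual's fair share is then uncertain by a factor of two. We use instead the \emph{squared counterfactual envy} and the \emph{Nash welfare gap},
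\[
\DEF=\sum_i(\sqrt{\rho_i}-1)^2,\qquad \DNSW=-\sum_i\log\rho_i,\qquad\text{where }\rho_i=\frac{u_i(X_i)}{u_i(X_i^{opt})}.
\]

\begin{proposition}\label{prop:ef}
Every feasible allocation satisfies $\DEF\le\DNSW$.
\end{proposition}
\begin{proof}
The allocation $(1-s)X^{opt}+sX$ is feasible for $s\in[0,1)$. Concavity and optimality give $\sum_i\log(1+s(\rho_i-1))\le0$. Differentiating at $s=0$ yields $\sum_i(1-\rho_i)\ge0$. Now sum the inequality $-\log\rho\ge2(1-\sqrt\rho)=(\sqrt\rho-1)^2+(1-\rho)$.
\end{proof}

\section{Uncertainty Principles}

Both lower bounds apply to randomized algorithms that know the distributions. We use the following estimate~\citep[Proposition 7.3.2]{mv}. If $\tau$ is even, $J\sim\mathrm{Bin}(\tau,1/2)$, and $d\in[0,\tau/8]$ is an integer, then
\begin{equation}\label{eq:binom}
\PP(J\ge\tau/2+d)=\PP(J\le\tau/2-d)\ge\tfrac1{15}e^{-16d^2/\tau}.
\end{equation}

The first bound reflects that all $K$ resources share one failure probability. Most of them must therefore carry enough stock for a surge of probability about $\delta/K$, and a nearly envy-free algorithm cannot dispose of that stock when the surge does not come.

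\begin{theorem}[Envy--Pareto Uncertainty Principle]\label{thm:lower}
Let $0\le L\le1/24$, $0<\delta\le1/8$, $\ell=\log(K/\delta)\ge16$ and $T\ge2K\ell$. There is an instance with linear utilities on which any online algorithm with $\PP(\Envy\le L\text{ and }\DPE\le W)\ge1-\delta$ must have
\[
W\ge\frac{\nu}{3200}\min\Big\{\frac{K\ell}{L},\sqrt{KT\ell}\Big\}.
\]
\end{theorem}
\begin{proof}
Form $K$ consecutive blocks of $M=\lfloor T/K\rfloor$ rounds, and leave any other rounds empty. Individuals in block $k$ have utility $u(X)=X_k$. A group of $\nu$ individuals arrives in the first round of each block, and with probability $1/2$ in each of its other rounds. Put
\[
d=\Big\lfloor\min\Big\{\frac{\ell}{200L},\frac{\sqrt{M\ell}}{16}\Big\}\Big\rfloor .
\]
Since $M\ge\ell\ge16$, we have $d\ge1$. Let $\tau$ be the least even integer that is at least $\max\{8d,32d^2/\ell\}$. Then $\tau\le\max\{8d,64d^2/\ell\}$, which gives $\tau\le M/2$ and $L\tau\le d/3$. Let $J_k$ be the number of groups in the last $\tau$ rounds of block $k$. By~\eqref{eq:binom},
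\[
\beta:=\PP(J_k\ge\tau/2+d)\ge e^{-\ell/2}/15\ge8e^{-\ell}=8\delta/K .
\]

Assume $W<\infty$, and let $\mathcal S=\{\Envy\le L,\ \DPE\le W\}$. Let $a_k$ be the amount of resource $k$ given to a designated member of the first group of block $k$. Let $\mathcal F_k$ be the event that $a_k>0$ and that everyone in block $k$ receives between $a_k/(1+L)$ and $(1+L)a_k$ of resource $k$. An individual with zero utility makes $\DPE$ infinite, so $\mathcal S\subseteq\mathcal F_k$ for every $k$.

When $a_k>0$, define $R_k$ so that $\nu a_kR_k$ is the amount of resource $k$ not yet given to members of block $k$ just before its last $\tau$ rounds. Let
\[
\mathcal C_k=\{a_k>0,\ R_k<(1-L)(\tau/2+d)\}.
\]
On $\mathcal F_k$, feasibility forces $R_k\ge(1-L)J_k$. Hence $\mathcal F_k$ fails on the event
\[
\mathcal F_1\cap\dots\cap\mathcal F_{k-1}\cap\mathcal C_k\cap\{J_k\ge\tau/2+d\}.
\]
These $K$ events are therefore disjoint from each other and from $\mathcal S$. The variable $J_k$ is independent of everything before the last $\tau$ rounds of block $k$, so the $k$th event has probability at least $\beta\,\PP(\mathcal S\cap\mathcal C_k)$. It follows that
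\[
\sum_k\PP(\mathcal S\cap\mathcal C_k)\le\delta/\beta\le K/8 .
\]

On $\mathcal S$, consider the reallocation in which each member of block $k$ keeps her amount of resource $k$, and the designated member also receives all the rest of it. This shows $\DPE\ge\nu\sum_k(R_k-(1+L)J_k)^+$. If $\mathcal C_k$ fails and $J_k\le\tau/2$, the $k$th term of the sum is at least $d-Ld-L\tau\ge d/2$. Since $\PP(J_k\le\tau/2)\ge1/2$,
\[
W\ge\EE[\DPE;\mathcal S]\ge\frac{\nu d}2\sum_k\Big(\frac12-\delta-\PP(\mathcal S\cap\mathcal C_k)\Big)\ge\frac{\nu dK}8 .
\]
Finally, $d\ge1$ and $M\ge T/(2K)$ give $d\ge\frac1{400}\min\{\ell/L,\sqrt{T\ell/K}\}$.
\end{proof}

Next we show that no bound of the form $O(1/L)$ holds for general concave utilities. In the example, additional income is spent on the second resource, while the uncertainty concerns the first.

\begin{theorem}[Failure without Homotheticity]\label{thm:nonhom}
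Let $T\ge32$ be a multiple of $4$. There is an instance with two resources, one individual per round, independent rounds, and utilities $u(x,y)=c\min\{x,1\}+y$ with $c\in\{1,2,3\}$, on which every online algorithm satisfies
\[
\PP\big(\Envy>1\ \text{ or }\ \DPE\ge\sqrt T/500\big)\ge1/41 .
\]
\end{theorem}
\begin{proof}
The budgets are $T/4$ and $8T$. The first $T/2$ individuals have $c=2$. Each later one has $c=1$ or $c=3$ with equal probability. Let $J$ be the number with $c=3$, let $G$ be the amount of the first resource given to the first half, and put $d=\lfloor\sqrt{T/32}\rfloor$. Since $G$ and $J$ are independent, \eqref{eq:binom} shows that with probability at least $1/(15e)>1/41$ one of the two cases below occurs. Suppose that one does, and that $\Envy\le1$.

Write $X_i=(x_i,y_i)$. The envy bound gives $y_j\le2y_i+3$ for all $i,j$. Some $y_i$ is at most $8$, so every utility is at most $22$. Also $u((1+\gamma)X)\le(1+\gamma)u(X)$. A Pareto improvement with total utility gain $d/2$ therefore shows $\DPE\ge d/44\ge\sqrt T/500$, and it suffices to find one. If some $y_i<2$, then every $y_j<7$, and at least $T$ units of the second resource are unallocated and can be handed out. So assume that every $y_i\ge2$. Payments below are in the second resource.

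\smallskip
\noindent\textbf{Case 1}: $G\ge d/2$ and $J\ge T/4$. The individuals with $c=3$ hold at most $J-d/2$ of the first resource, so their deficits $(1-x_i)^+$ sum to at least $d/2$. Let them buy $d/2$ units from the first half at price $2$, each buying at most her deficit. The payments are affordable, no seller loses, and the buyers gain $d/2$.

\smallskip
\noindent\textbf{Case 2}: $G<d/2$ and $J\le T/4-d$. At least $T/4-G-J\ge d/2$ units of the first resource are unallocated, or held by individuals with $c=1$, or held in excess of one unit by individuals with $c=3$. The deficits of the first half sum to at least $T/2-G\ge d/2$. Let the first half acquire $d/2$ of these units, each individual at most her deficit, paying price $1$ to any holder. No seller loses, and the buyers gain at least $d/2$.
\end{proof}

\section{Prices and Exact Balancing of Demand}

We first reduce the problem to spending a fixed amount of money on each resource. The following lemma is a quantitative form of the first welfare theorem.

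\begin{lemma}[Price Certificate]\label{lem:cert}
Let $p\in\RR_{>0}^K$ and $\eta\ge0$. Suppose that $X$ is feasible and that, for all $i$,
\[
p\cdot X_i=m_i\in[\underline m,\overline m]\subseteq[1/2,2],\qquad u_i(X_i)\ge e^{-\eta}m_iv_{u_i}(p).
\]
Let $\Lambda=\|p\|_1-\sum_im_i$ be the value of the leftover stock, and let $\epsilon=e^\eta\,\overline m/\underline m-1$. Then
\[
\Envy\le\epsilon,\qquad\Dprop\le\epsilon+2e^\eta\Lambda/N,\qquad\DPE\le2e^\eta(\Lambda+2\eta N).
\]
If $\eta=0$, then also $\DNSW\le\Lambda+\sum_i(m_i-1)^2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:value}, every bundle $Y$ satisfies $u_i(Y)/u_i(X_i)\le e^\eta(p\cdot Y)/m_i$. The first two claims follow because $X_j$ costs at most $\overline m$ and $\one/N$ costs at most $\overline m+\Lambda/N$.

If $(Y_i)$ is feasible and $u_i(Y_i)\ge(1+\gamma_i)u_i(X_i)$, then $\|p\|_1\ge\sum_ip\cdot Y_i\ge e^{-\eta}\sum_i(1+\gamma_i)m_i$. Hence
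\[
\tfrac12e^{-\eta}\sum_i\gamma_i\le\Lambda+(1-e^{-\eta})\sum_im_i\le\Lambda+2\eta N .
\]
For $\eta=0$ we have $-\log\rho_i\le\log(p\cdot X_i^{opt})-\log m_i\le p\cdot X_i^{opt}-1-\log m_i$. Summing gives $\DNSW\le\Lambda+\sum_i(m_i-1-\log m_i)$, and $m-1-\log m\le(m-1)^2$ for $m\ge1/2$.
\end{proof}

To create a safety stock, we add to the expected market a fictitious buyer who spends $r$ on every resource. This also keeps all prices positive, even for resources in excess supply.

\begin{lemma}[Prices with a Reserve]\label{lem:prices}
For every $r>0$ there are prices $p\in\RR_{>0}^K$ and a measurable map $u\mapsto\sigma_u\in\Sigma$ such that, almost surely, every arriving utility satisfies $u(\sigma_u/p)=v_u(p)$, and
\begin{equation}\label{eq:clear}
p=r\one+\sum_{t=1}^T\EE x_t,\qquad\text{where }x_t=\sum_{i\in A_t}\sigma_{u_i}.
\end{equation}
\end{lemma}

See Appendix~\ref{app} for the proof. The vector $x_t$ lists what group $t$ would spend on each resource at unit incomes, so $\|x_t\|_1=|A_t|\le\nu$ whatever the utilities and prices are. At income $m$ the group spends $mx_t$.

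We now construct the incomes. Fix $L\in(0,1]$ and set
\[
\lambda=\frac L{12\nu},\qquad\alpha=\lambda\nu=\frac L{12},\qquad\varphi(z)=\prod_{k=1}^K\frac{\lambda}{4\cosh^2(\lambda z_k/2)} .
\]
Under the density $\varphi$ the coordinates are independent, centered and logistic, with $\PP(|Z_k|>s)\le2e^{-\lambda s}$. Call a positive $C^1$ function on $\RR^K$ \emph{flat} if its logarithm is $\lambda$-Lipschitz in $\|\cdot\|_1$. The density $\varphi$ is flat, because each partial derivative of $\log\varphi$ lies in $[-\lambda,\lambda]$. So is every mixture of translates of $\varphi$. A flat function changes by a factor of at most $e^\alpha$ along a vector of $\ell_1$-norm $\nu$, in any dimension.

A step of exactly $x$ changes a density in a way that is nonlinear in $x$, and the second-order term is what makes a random walk spread. The next lemma shows that a step of almost $x$ can change it by a prescribed first-order term and nothing else.

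\begin{lemma}[Transport along a Line]\label{lem:transport}
Let $f$ be a flat probability density, let $g$ be flat, and let $\|x\|_1\le\nu$. Write $I_z(m)=\int_0^mf(z-sx)\,ds$, and suppose that
\begin{equation}\label{eq:close}
e^{-2\alpha}\le g(z)/I_z(1)\le e^{2\alpha}\qquad\text{for all }z.
\end{equation}
Let $h=f-\partial_xg$. Then:
\begin{enumerate}
\item $|h-f|\le f/9$.
\item For each $z$, the equation
\begin{equation}\label{eq:root}
\int_0^mf(z+sx)\,ds=g(z+mx)
\end{equation}
has a unique real solution $m(z)$, and $m(z)\in[e^{-L/4},e^{L/4}]$.
\item If $Z$ has density $f$, then $Z+m(Z)x$ has density $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(1)}: Flatness gives $I_z(1)\le e^\alpha f(z)$, so $g\le e^{3\alpha}f$. Hence $|\partial_xg|\le\alpha g\le\alpha e^{3\alpha}f\le f/9$.

\emph{(2)}: The left side of~\eqref{eq:root} minus the right side has derivative $h(z+mx)>0$ in $m$, so there is at most one root. For $m\in(0,2]$ put $P=z+mx$. The left side equals
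\[
I_P(m)=m\int_0^1f(P-smx)\,ds,
\]
which is within a factor $e^\alpha$ of $mI_P(1)$. By~\eqref{eq:close} it is within a factor $e^{3\alpha}$ of $mg(P)$. The difference of the two sides is therefore nonpositive at $m=e^{-3\alpha}$ and nonnegative at $m=e^{3\alpha}$, and $3\alpha=L/4$.

\emph{(3)}: This is trivial for $x=0$. Otherwise, by Fubini's theorem, it suffices to consider a line $\{z_0+sx:s\in\RR\}$ on which $f$ is integrable. Regard $f,g,h,m$ as functions of $s$. Both $g$ and $g'$ are integrable by the bounds in (1), so $g$ vanishes at $\pm\infty$. Thus $f$ and $h=f-g'$ are positive and have the same mass on the line. By~\eqref{eq:root},
\[
\int_{-\infty}^{s+m(s)}h=\int_{-\infty}^{s+m(s)}f-g(s+m(s))=\int_{-\infty}^sf .
\]
So $s\mapsto s+m(s)$ is the increasing map that matches the two distribution functions, and it carries $f$ to $h$.
\end{proof}

In each application below, $m$ is jointly measurable in all the data, since it is the unique root of a continuous increasing function.

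\begin{theorem}[Exact Balancing]\label{thm:balance}
Let $x_1,\dots,x_T$ be independent random vectors in $\RR^K$ with $\|x_t\|_1\le\nu$. Define $y_t$ and $w_t$ in one of two ways.
\begin{itemize}
\item \emph{Mean rule}: $y_t=\EE x_t$ and $w_t=y_t$.
\item \emph{Sample rule}: $(y_t)_{t\le T}$ is an independent copy of $(x_t)_{t\le T}$, and $w_t=x_t$.
\end{itemize}
Draw $Z_0\sim\varphi$ independently. In round $t$, let $m_t$ be the solution of
\begin{equation}\label{eq:rule}
\int_0^m\varphi(Z_{t-1}+sx_t)\,ds=\int_0^1\varphi(Z_{t-1}+mx_t-y_t+sw_t)\,ds,
\end{equation}
and set $Z_t=Z_{t-1}+m_tx_t-y_t$. Then $m_t$ is well defined, $m_t\in[e^{-L/4},e^{L/4}]$, and $Z_t$ has density $\varphi$ for every $t$. Consequently, for all $r>0$,
\begin{equation}\label{eq:tail}
\PP\Big(\Big\|\sum_{t=1}^T(m_tx_t-y_t)\Big\|_\infty>r\Big)\le4Ke^{-\lambda r/2}.
\end{equation}
\end{theorem}
\begin{proof}
Suppose that $Z_{t-1}\sim\varphi$. It is independent of $(x_t,y_t)$, so we may condition on $(x_t,y_t,w_t)=(x,y,w)$. Put
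\[
f(z)=\varphi(z+y),\qquad g(z)=\int_0^1\varphi(z+sw)\,ds=\int_0^1\varphi(z+w-sw)\,ds .
\]
Then $Z_{t-1}-y$ has density $f$, and~\eqref{eq:rule} is equation~\eqref{eq:root} at $z=Z_{t-1}-y$. To check~\eqref{eq:close}, compare the last integral with $I_z(1)=\int_0^1\varphi(z+y-sx)\,ds$. The arguments differ by $s(x-y)$ under the mean rule and by $x-y$ under the sample rule. Both vectors have $\ell_1$-norm at most $2\nu$, so~\eqref{eq:close} holds.

Lemma~\ref{lem:transport} now gives the claims about $m_t$, and shows that $Z_t$ has conditional density $\varphi(z+y)-\partial_xg(z)$. We average this using the identity $\partial_wg(z)=\varphi(z+w)-\varphi(z)$.

Under the mean rule, $g$ does not depend on $x$, and $\EE x_t=y=w$. The density of $Z_t$ is therefore $\varphi(z+y)-\partial_wg(z)=\varphi(z)$.

Under the sample rule, the conditional density is $\varphi(z+y)-\varphi(z+x)+\varphi(z)$. Its expectation is $\varphi(z)$, because $x_t$ and $y_t$ have the same law.

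This completes the induction. The sum in~\eqref{eq:tail} equals $Z_T-Z_0$. Each of the $2K$ coordinates of $Z_0$ and $Z_T$ exceeds $r/2$ in absolute value with probability at most $2e^{-\lambda r/2}$.
\end{proof}

The mean rule corrects errors as strongly in the first round as in the last. When the full distributions are known, early corrections can be much gentler.

\begin{proposition}[Averaged Rule]\label{prop:avg}
Let $x_1,\dots,x_T$ be as in Theorem~\ref{thm:balance}, with known laws. There are weights $m_t=m_t(x_1,\dots,x_t)\in[e^{-L/4},e^{L/4}]$ that satisfy~\eqref{eq:tail} with $y_t=\EE x_t$, and also
\[
\EE\sum_{t=1}^T(m_t-1)^2\le2K\log(2+L^2T/K).
\]
\end{proposition}

The proof, in Appendix~\ref{app}, applies Lemma~\ref{lem:transport} to a shrinking sequence of densities.

\section{\Alg}

The algorithm takes an envy bound $L\in(0,1]$ and a failure probability $\delta\in(0,1)$. We describe it for known distributions. The changes for a single sample are given with Theorem~\ref{thm:sample}.

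\medskip
\noindent\textbf{Algorithm Description}\\*
Set $r=(2/\lambda)\log(4K/\delta)$. Take $p$ and $(\sigma_u)$ from Lemma~\ref{lem:prices}, and draw $Z_0\sim\varphi$. In each round $t$:
\begin{enumerate}
\item \textbf{(Observe demand):} Compute $x_t=\sum_{i\in A_t}\sigma_{u_i}$.
\item \textbf{(Set the income):} Compute $m_t$ and $Z_t$ by the mean rule.
\item \textbf{(Allocate):} Give each $i\in A_t$ the bundle $X_i=m_t\sigma_{u_i}/p$. If the remaining stock does not cover these bundles, give nothing in this round.
\end{enumerate}
Step 2 does not depend on whether step 3 has ever failed. The \emph{averaged variant} takes $m_t$ from Proposition~\ref{prop:avg} instead.

\medskip
\noindent\textbf{Guardrails on Income}\\*
The interval $[e^{-L/4},e^{L/4}]$ takes the place of the resource-by-resource guardrails of~\citep{sjby}. For intuition, to first order in $L$ the mean rule reads
\[
m_t\approx1-\frac\lambda2\sum_k(x_{t,k}-\EE x_{t,k})\tanh(\lambda Z_{t-1,k}/2).
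\]
A group receives slightly less if it wants unusually much of the resources that are being used ahead of plan. With the mean rule, the algorithm solves one convex program in advance and one monotone scalar equation per round.

\section{Envy and Efficiency Bounds for \Alg}

\begin{theorem}\label{thm:upper}
Suppose that the rounds are independent with known distributions, that each has at most $\nu$ arrivals, and that utilities are homothetic. Let $L\in(0,1]$, $\delta\in(0,1)$, $\ell'=\log(4K/\delta)$ and $W=96\,\nu K\ell'/L$.
\begin{enumerate}
\item On an event $\mathcal E$ of probability at least $1-\delta$, \Alg achieves
\[
\Envy\le L,\qquad\DPE\le W,\qquad\Dprop\le L+W/N .
\]
\item The averaged variant has the same guarantee, and in addition
\[
\EE[\DEF;\mathcal E]\le\EE[\DNSW;\mathcal E]\le W/2+2\nu K\log(2+L^2T/K).
\]
\item If $T\ge K\ell'$, a policy with fixed prices and a fixed income achieves $\Envy=0$ and $\DPE\le8\nu\sqrt{KT\ell'}$ with probability at least $1-\delta$.
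\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(1)}: Let $S=\sum_t(m_tx_t-\EE x_t)$ and $\mathcal E=\{\|S\|_\infty\le r\}$. By~\eqref{eq:tail}, $\PP(\mathcal E)\ge1-\delta$. By~\eqref{eq:clear}, on $\mathcal E$ the total planned spending on resource $k$ is
\[
\sum_tm_tx_{t,k}=p_k-r+S_k\in[p_k-2r,\ p_k].
\]
The whole stock of resource $k$ is worth $p_k$, and spending is nonnegative in every round. So step 3 never fails on $\mathcal E$, and the leftover value is $\Lambda\le2Kr=W/2$. Apply Lemma~\ref{lem:cert} with $\eta=0$, noting that $e^{L/2}-1\le L$.

\emph{(2)}: The argument for (1) applies unchanged. On $\mathcal E$, Lemma~\ref{lem:cert} also gives $\DNSW\le W/2+\nu\sum_t(m_t-1)^2$. Now use Propositions~\ref{prop:ef} and~\ref{prop:avg}.

\emph{(3)}: Put $\epsilon=\sqrt{K\ell'/T}\le1$. Use Lemma~\ref{lem:prices} with $r=\nu\ell'/\epsilon$, and give everyone the income $m=1/(1+\epsilon)$. Let $\xi_t\in[0,\nu]$ be independent and let $\theta=\epsilon/\nu$. Since $e^s\le1+s+s^2$ on $[-1,1]$, we have $\EE e^{\pm\theta\xi_t}\le\exp(\theta(\epsilon\pm1)\EE\xi_t)$. By Markov's inequality, each of the bounds
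\[
(1-\epsilon)\sum_t\EE\xi_t-r\ \le\ \sum_t\xi_t\ \le\ (1+\epsilon)\sum_t\EE\xi_t+r
\]
fails with probability at most $e^{-\theta r}=\delta/(4K)$. Apply the upper bound to $\xi_t=x_{t,k}$ for each $k$, and the lower bound to $\xi_t=|A_t|$. With probability at least $1-\delta$ we get $m\sum_tx_{t,k}\le p_k$ for all $k$, and $mN\ge(1-2\epsilon)\EE N-r$. Since $\|p\|_1=Kr+\EE N$, it follows that
\[
\Lambda\le2Kr+2\epsilon\nu T=4\nu\sqrt{KT\ell'} .
\]
Lemma~\ref{lem:cert} finishes the proof.
\end{proof}

Together with Theorem~\ref{thm:lower}, this determines the tradeoff curve.

\begin{corollary}[The Optimal Tradeoff]
Let $0\le L\le1/24$, $0<\delta\le1/8$, $\log(K/\delta)\ge16$ and $T\ge2K\log(K/\delta)$. Let $W^*$ be the infimum of all $W$ such that every instance with homothetic utilities and known distributions admits an online algorithm with $\PP(\Envy\le L,\ \DPE\le W)\ge1-\delta$. Then, with absolute constants,
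\[
W^*=\Theta\Big(\nu\min\Big\{\frac{K\log(K/\delta)}L,\ \sqrt{KT\log(K/\delta)}\Big\}\Big).
\]
\end{corollary}

\noindent\textbf{Waste under Linear Utilities}: On $\mathcal E$, at most a fraction $2r/p_k$ of resource $k$ is left over. Suppose a linear type with weights $w$ has $n$ members in expectation. By~\eqref{eq:clear}, $n$ copies of its bundle $\sigma_u/p$ fit within the budget. Each copy has utility at least $w_k/p_k$, so $p_k\ge nw_k/\|w\|_1$. In the regime of~\citep{sjby}, budgets and type counts are proportional to $T$ and the types are fixed. If each resource is valued by some type, then $p_k=\Omega(T)$, and the physical waste is $O(\log(4K/\delta)/L)$ with a problem-dependent constant. So the guarantee on Pareto loss comes with their waste bound.

\medskip
\noindent\textbf{Learning from a Single Sample}: The sample rule needs no knowledge of the distributions, but the prices must now be computed from the same sample. We handle this dependence by a union bound over a grid of prices. Demand can be discontinuous in prices, so we first smooth it slightly.

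\begin{theorem}\label{thm:sample}
Suppose that the rounds are independent, that each has at most $\nu$ arrivals, and that utilities are homothetic. Let $L\in(0,1]$ and $\delta\in(0,1)$. Given a single sample, there is an online algorithm that achieves, with probability at least $1-\delta$ over the sample, the arrivals and its own randomness,
\[
\Envy\le L,\qquad\DPE\le C\,\frac{\nu K}L\Big(K\log\frac{2\nu T}L+\log\frac1\delta\Big),
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Set $\eta=L/(8\nu T)$ and $\kappa=\eta/(\nu T)^2$. For a utility $u$ and prices $p$, let $\sigma_u(p)$ maximize
\[
F_p(\sigma)=\log u(\sigma/p)-\eta\|\sigma\|_2^2\qquad\text{over }\sigma\in\Sigma .
\]
This function is upper semicontinuous, strongly concave, and finite when $\sigma>0$. The maximizer therefore exists, is unique, and is measurable in $u$.

\begin{lemma}\label{lem:smooth}
We have $u(\sigma_u(p)/p)\ge e^{-\eta}v_u(p)$. If $|\log p_k-\log q_k|\le\epsilon$ for all $k$, then $\|\sigma_u(p)-\sigma_u(q)\|_2\le\sqrt{\epsilon/\eta}$.
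\end{lemma}
\begin{proof}
The first claim holds because the penalty lies in $[0,\eta]$. For the second, write $\sigma=\sigma_u(p)$ and $\sigma'=\sigma_u(q)$. By monotonicity and homogeneity, $F_p$ and $F_q$ are finite on the same set and differ there by at most $\epsilon$. Strong concavity gives
\[
2\eta\|\sigma-\sigma'\|_2^2\le\big(F_p(\sigma)-F_p(\sigma')\big)+\big(F_q(\sigma')-F_q(\sigma)\big)\le2\epsilon .\qedhere
\]
\end{proof}

Let $x_t(p)=\sum_{i\in A_t}\sigma_{u_i}(p)$ and $y_t(p)=\sum_{i\in A_t'}\sigma_{u_i}(p)$. Put
\[
\Gamma=(2\nu T/L)^{4K},\qquad r=(2/\lambda)\log(4K\Gamma/\delta).
\]
Let $\mathcal G$ be the set of points of the cube $[r+2,r+2+\nu T]^K$ whose coordinates lie in $r+2+\kappa\mathbb Z$. This grid is deterministic, and $|\mathcal G|\le(1+8(\nu T)^4/L)^K\le\Gamma$.

\begin{lemma}\label{lem:grid}
For every sample, some $q\in\mathcal G$ satisfies $r\le q_k-\sum_ty_{t,k}(q)\le r+4$ for all $k$.
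\end{lemma}
\begin{proof}
The map $p\mapsto(r+2)\one+\sum_ty_t(p)$ sends the cube to itself, and it is continuous by Lemma~\ref{lem:smooth}. By Brouwer's theorem it has a fixed point $p$. Round $p$ down to $q\in\mathcal G$. All coordinates exceed one, so both $|p_k-q_k|$ and $|\log p_k-\log q_k|$ are at most $\kappa\le1$. By Lemma~\ref{lem:smooth}, each coordinate of $\sum_ty_t$ changes by at most $\nu T\sqrt{\kappa/\eta}=1$. Hence $|q_k-(r+2)-\sum_ty_{t,k}(q)|\le2$.
\end{proof}

The algorithm takes the first $q\in\mathcal G$ that satisfies Lemma~\ref{lem:grid}. It runs \Alg with prices $q$ and shares $\sigma_u(q)$, applying the sample rule to $x_t(q)$ and $y_t(q)$.

For the analysis, run the sample rule at every $p\in\mathcal G$ from the same $Z_0$, and call the weights $m_t(p)$. For a \emph{fixed} $p$, the sequence $(y_t(p))$ is an independent copy of $(x_t(p))$, so Theorem~\ref{thm:balance} applies. By a union bound, with probability at least $1-\delta$,
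\[
\Big\|\sum_t\big(m_t(p)x_t(p)-y_t(p)\big)\Big\|_\infty\le r\qquad\text{for all }p\in\mathcal G,
\]
and in particular for the selected $q$. On this event the planned spending on resource $k$ lies in $[q_k-2r-4,\ q_k]$. So no round fails, and $\Lambda\le K(2r+4)$. Lemmas~\ref{lem:cert} and~\ref{lem:smooth} give $\Envy\le e^{5L/8}-1\le L$. Since $2\eta N\le1$, they also give $\DPE=O(Kr)$, which is the stated bound.
\end{proof}

\section{Conclusion}

For independent rounds of bounded size and concave homothetic utilities, the inverse relation between envy and waste found in~\citep{sjby} holds for Pareto efficiency itself. It holds with no restriction on the set of types, it is attained at fixed prices, and its worst case is already reached by linear utilities. It survives, with an extra factor, when the forecast is a single past record. It fails for general concave utilities.

Several questions remain. The single-sample bound exceeds the known-distribution bound by a factor of up to $K\log(2\nu T/L)$, and we do not know whether any of this is necessary. We make no claim that the grid search or the averaged rule runs in time polynomial in $K$. Theorem~\ref{thm:nonhom} is a counterexample and not a classification of the preferences that allow a horizon-free tradeoff. Finally, the exact invariance uses independence between rounds, and it would be useful to know what replaces it under correlated demand.

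\begin{thebibliography}{99}

\bibitem{at} D.~J. Altschuler and K.~Tikhomirov. Online Beck--Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.

\bibitem{als} R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, 2021.

\bibitem{ag} A.~Arlotto and I.~Gurvich. Uniformly bounded regret in the multisecretary problem. \emph{Stochastic Systems}, 9(3), 2019.

\bibitem{balseiro} S.~Balseiro, R.~Kumar, V.~Mirrokni, B.~Sivan, and D.~Wang. Robust budget pacing with a single sample. In \emph{ICML}, 2023.

\bibitem{perish} S.~Banerjee, C.~Hssaine, and S.~R. Sinclair. Online fair allocation of perishable resources. arXiv:2406.02402, 2024.

\bibitem{budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem{debreu} G.~Debreu. The coefficient of resource utilization. \emph{Econometrica}, 19(3):273--292, 1951.

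\bibitem{dwivedi} R.~Dwivedi, O.~N. Feldheim, O.~Gurel-Gurevich, and A.~Ramdas. The power of online thinning in reducing discrepancy. \emph{Probability Theory and Related Fields}, 174, 2019.

\bibitem{eisenberg} E.~Eisenberg. Aggregation of utility functions. \emph{Management Science}, 7(4):337--350, 1961.

\bibitem{ghodsi} A.~Ghodsi, M.~Zaharia, B.~Hindman, A.~Konwinski, S.~Shenker, and I.~Stoica. Dominant resource fairness: Fair allocation of multiple resource types. In \emph{NSDI}, 2011.

\bibitem{ghuge} R.~Ghuge, S.~Singla, and Y.~Wang. Single-sample and robust online resource allocation. In \emph{STOC}, 2025.

\bibitem{jy} D.~Jalota and Y.~Ye. Stochastic online Fisher markets: Static pricing limits and adaptive enhancements. \emph{Operations Research}, 2025. arXiv:2205.00825.

\bibitem{lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49(3), 2013.

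\bibitem{lien} R.~W. Lien, S.~M.~R. Iravani, and K.~R. Smilowitz. Sequential resource allocation for nonprofit operations. \emph{Operations Research}, 62(2):301--317, 2014.

\bibitem{lss} Y.~P. Liu, A.~Sah, and M.~Sawhney. A Gaussian fixed point random walk. In \emph{ITCS}, 2022.

\bibitem{manshadi} V.~Manshadi, R.~Niazadeh, and S.~Rodilitz. Fair dynamic rationing. \emph{Management Science}, 2023.

\bibitem{mv} J.~Matou\v{s}ek and J.~Vondr\'ak. \emph{The Probabilistic Method}. Lecture notes, Charles University, 2008.

\bibitem{ntv} T.~Nguyen, A.~Teytelboym, and S.~Vardi. Dynamic combinatorial assignment. arXiv:2303.13967, 2023.

\bibitem{replenish} C.~Onyeze, S.~R. Sinclair, C.~Hssaine, and S.~Banerjee. Sequential fair allocation with replenishments: A little envy goes an exponentially long way. arXiv:2508.21753, 2025.

\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. \emph{Stochastics}, 7, 1982.

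\bibitem{sjby} S.~R. Sinclair, G.~Jain, S.~Banerjee, and C.~L. Yu. Sequential fair allocation: Achieving the optimal envy-efficiency trade-off curve. \emph{Operations Research}, 71(5):1689--1705, 2023. arXiv:2105.05308.

\bibitem{sv1} G.~Smirnov and R.~Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932, 2025.

\bibitem{sv2} G.~Smirnov and R.~Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

\bibitem{varian} H.~R. Varian. Equity, envy, and efficiency. \emph{Journal of Economic Theory}, 9(1):63--91, 1974.

\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

We use the following interchange theorem~\citep{rw}. Let $Q$ be a finite measure and let $U\subseteq\RR^K$ be open and convex. Suppose that $F(u,\cdot)$ is finite and convex on $U$ for each $u$, and that $F(\cdot,p)$ is $Q$-integrable for each $p\in U$. Then every subgradient of $\int F(u,\cdot)\,dQ(u)$ at $p\in U$ is the integral of a measurable function whose value is a subgradient of $F(u,\cdot)$ at $p$ for $Q$-almost every $u$.

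\begin{proof}[Proof of Lemma~\ref{lem:prices}]
Rescale each utility so that $u(\one)=1$, which does not change its optimal bundles. Let $Q$ assign to each Borel set of utilities the expected number of arrivals in that set. Let
\[
e_u(p)=1/v_u(p)=\min\{p\cdot X:u(X)\ge1\}.
\]
This function is concave, and $\min_kp_k\le e_u(p)\le\|p\|_1$. Hence
\[
\Phi(p)=\sum_k(p_k-r\log p_k)-\int\log e_u(p)\,dQ(u)
\]
is finite and convex on $\RR_{>0}^K$. It is at least $\sum_k(p_k-r\log p_k)-\EE[N]\log\|p\|_1$, which tends to infinity as $p$ leaves compact subsets of $\RR^K_{>0}$. So $\Phi$ has a minimizer $p$.

By the interchange theorem there are supergradients $D_u$ of $\log e_u$ at $p$, measurable in $u$, with $1-r/p_k=\int D_{u,k}\,dQ(u)$ for all $k$. The set $\{X:u(X)\ge1\}$ is closed and convex, so the supergradients of $e_u$ at $p$ are exactly its cheapest elements. Thus $D_u$ is such an element divided by $e_u(p)$. In other words, $D_u\ge0$, $p\cdot D_u=1$ and $u(D_u)=v_u(p)$. Set $\sigma_{u,k}=p_kD_{u,k}$, and define $\sigma_u$ arbitrarily on the exceptional $Q$-null set. Multiplying the $k$th equation by $p_k$ gives~\eqref{eq:clear}.
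\end{proof}

The next proof pays for the corrections with a drop in entropy. This is analogous to the relation between entropy and the energy of the F\"ollmer drift; see~\citep{lehec}.

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Define flat densities by $\varphi_T=\varphi$ and $\varphi_{t-1}(z)=\EE\varphi_t(z+x_t)$. Thus $\varphi_0$ is the density of $Z-\sum_tx_t$ for an independent $Z\sim\varphi$.

\smallskip
\noindent\textbf{An auxiliary walk}: Draw $Z_0\sim\varphi_0$ independently of the arrivals. Given $x_t=x$, apply Lemma~\ref{lem:transport} with
\[
f=\varphi_{t-1},\qquad g(z)=\int_0^1\varphi_t(z+x-sx)\,ds .
\]
By flatness, $\varphi_t(z+x)/\varphi_{t-1}(z)\in[e^{-2\alpha},e^{2\alpha}]$ for all $z$, which gives~\eqref{eq:close}. Let $\widetilde m_t=m(Z_{t-1})$ and $Z_t=Z_{t-1}+\widetilde m_tx_t$. If $Z_{t-1}\sim\varphi_{t-1}$, then $Z_t$ has conditional density
\[
h(z)=\varphi_{t-1}(z)-\varphi_t(z+x)+\varphi_t(z),
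\]
whose average over $x$ is $\varphi_t(z)$. By induction, $Z_t\sim\varphi_t$ for all $t$.

\smallskip
\noindent\textbf{Averaging out the start}: Let $m_t=\EE[\widetilde m_t\mid x_1,\dots,x_T]$. This is an integral over $Z_0$ alone, so it depends only on $x_1,\dots,x_t$, and it lies in $[e^{-L/4},e^{L/4}]$. Since $\EE Z_0=-\sum_t\EE x_t$,
\[
S:=\sum_t(m_tx_t-\EE x_t)=\EE[Z_T\mid x_1,\dots,x_T].
\]
The standard logistic law has moment generating function $\pi s/\sin(\pi s)$ for $|s|<1$. Jensen's inequality therefore gives $\EE e^{\pm\lambda S_k/2}\le\pi/2\le2$. Markov's inequality and a union bound yield~\eqref{eq:tail}.

\smallskip
\noindent\textbf{Size of the corrections}: By Jensen's inequality it suffices to bound $\sum_t\EE(\widetilde m_t-1)^2$. Condition on $x_t=x$, and write $P=Z_t$ and $D(z)=\varphi_t(z+x)-f(z)$. Equation~\eqref{eq:root} says that $I_P(\widetilde m_t)=g(P)$. Since $\widetilde m_t\le2$,
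\[
|\widetilde m_t-1|\,e^{-2\alpha}f(P)\le|I_P(\widetilde m_t)-I_P(1)|=\Big|\int_0^1D(P-sx)\,ds\Big| .
\]
The point $P$ has conditional density $h\le\frac{10}9f$, and $f(P)\ge e^{-\alpha}f(P-sx)$ for $s\in[0,1]$. By the Cauchy--Schwarz inequality and a change of variables,
\[
\EE[(\widetilde m_t-1)^2\mid x_t=x]\le\tfrac{10}9e^{5\alpha}\int\frac{D(z)^2}{f(z)}\,dz .
\]
The ratio $\varrho=\varphi_t(\cdot+x)/f$ is at most $e^{2\alpha}$. On that range, Taylor's theorem gives $(\varrho-1)^2\le2e^{2\alpha}(\varrho\log\varrho-\varrho+1)$. Since $\frac{20}9e^{7\alpha}\le4$, we obtain
\[
\EE(\widetilde m_t-1)^2\le4\,\EE\,\mathrm{KL}\big(\varphi_t(\cdot+x_t)\,\big\|\,\varphi_{t-1}\big)=4\big(H(\varphi_{t-1})-H(\varphi_t)\big).
\]
Here $H$ is differential entropy. It is finite because each $\log\varphi_t$ is Lipschitz and each $\varphi_t$ has a first moment. The sum over $t$ telescopes to $4(H(\varphi_0)-H(\varphi))$.

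We have $H(\varphi)=K(2-\log\lambda)$. The coordinate variances of $\varphi_0$ sum to at most $K\pi^2/(3\lambda^2)+\nu^2T$. Among densities with a given total variance, an isotropic Gaussian has the largest entropy. Therefore
\[
H(\varphi_0)-H(\varphi)\le\frac K2\log\Big(\frac{2\pi}{e^3}\Big(\frac{\pi^2}3+\frac{\alpha^2T}K\Big)\Big)\le\frac K2\log\Big(2+\frac{L^2T}K\Big).\qedhere
\]
\end{proof}

\end{document}
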